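# The Sample Complexity of Minimum Variance Straight-Through Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Among straight-through gradient estimators that are unbiased for quadratic losses, ZGR (ReinMax) inspects only the sampled state, whereas the minimum variance estimator (MVE) of Hooper and Shekhovtsov sums over all $K$ states. We determine what is achievable in between, with one backward pass and $N$ auxiliary samples. Suppose that the embedding has dimension $d\ge2$ and lies within distance $B$ of its mean, that the score has norm at most $\sigma$, and that the mean, its derivative and the covariance are known. Then the least worst-case excess of total variance over the MVE lies between $\frac{d-1}{4(N+d-1)}\sigma^2B^2$ and $\frac{d}{4(N+d)}\sigma^2B^2$. Among estimators that see only samples and unnormalized scores and are unbiased for quadratics on all models, a rescaled MVE of the empirical distribution has the least variance on every model. Its cost does not depend on $K$, and its worst-case excess is within a factor $2+o(1)$ of the lower bound when $N\gg d\gg1$. For the one-hot embedding, the MVE improves the second moment of ZGR by at most the sharp factor $2-2/K$.

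## 1 INTRODUCTION

Backpropagation through a discrete random variable needs a substitute for the Jacobian of the sample. Hooper and Shekhovtsov (2026) turned the choice of this substitute into an optimization problem. They characterized the generalized straight-through (GST) estimators, required zero bias on quadratic losses, and minimized a proxy variance. For $K$ states embedded in $\mathbb R^d$, the resulting MVE takes $O(d^2K)$ time. The older ZGR estimator meets the same bias constraint. Given the mean embedding and its derivative, it looks at the sampled state only.

A sum over all states is expensive for large codebooks and infeasible for variables with exponentially many states. Hooper and Shekhovtsov therefore call for cheaper approximations of the MVE. This raises two questions. Can an approximation remain exactly unbiased for quadratics? How much of the variance reduction survives when only $N$ further states are inspected?

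In this work we answer both. Exact unbiasedness can be kept. When the moments are known, the worst-case gap between ZGR and the MVE shrinks by the factor $d/(N+d)$, and this is optimal up to replacing $d$ with $d-1$. Thus $o(d)$ samples do not help to leading order, while $d/\varepsilon$ samples leave at most an $\varepsilon$ fraction of the worst-case gap, whatever $K$ is.

When no moments are known, we identify an estimator that is optimal on all models simultaneously, and bound its variance without any condition on the covariance. The lower bound extends to biased estimators and, with a logarithmic loss, to estimators that choose which states to inspect. Table 1 summarizes the guarantees.

**Table 1:** Worst-case excess variance over the MVE for quadratically unbiased estimators, in units of $\sigma^2B^2$, for $d\ge2$.

| Information used | Upper bound | Lower bound |
|---|---|---|
| Moments and the forward sample | $1/4$ (ZGR) | $1/4$ |
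| Moments and $N$ auxiliary samples | $\frac{d}{4(N+d)}$ (Theorem 2) | $\frac{d-1}{4(N+d-1)}$ |
| $N\ge1$ auxiliary samples, no moments | $\frac{N+1}{N^2}\big(\sqrt{d/2}+6\big)^2$ (Theorem 4) | $\frac{d-1}{4(N+d-1)}$ |

## 2 BACKGROUND AND RELATED WORK

Let $x$ take $K$ values with probabilities $p(x;\eta)>0$, where $\eta\in\mathbb R^r$, and let $\phi(x)\in\mathbb R^d$ be its embedding. We fix $\eta$, write $s(x)=\nabla_\eta\log p(x;\eta)$ for the score, and call $(p,\phi,s)$ a *model*. Every function $s$ with $\mathbb Es=0$ is the score of an exponential tilt of $p$. The quantity to be estimated is
$$J=\tfrac{\mathrm d}{\mathrm d\eta}\mathbb E[\mathcal L(\phi(x))]=\operatorname{Cov}(\mathcal L(\phi),s).\tag{1}$$

Subscripts index samples, and a superscript $j$ indexes coordinates of $\eta$. For $v\in\mathbb R^d$ and a tuple $Q=(Q^1,\dots,Q^r)$ of symmetric matrices, $sv$ and $Qv$ denote the $d\times r$ matrices with columns $s^jv$ and $Q^jv$. Norms are Euclidean or Frobenius. With $\bar\phi=\mathbb E\phi$ and $y=\phi-\bar\phi$, define
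$$c=\mathbb E[sy]=\tfrac{\mathrm d\bar\phi}{\mathrm d\eta},\qquad V=\mathbb E[yy^\top],\qquad C^j=\mathbb E[s^jyy^\top].\tag{2}$$
A model is *$(B,\sigma)$-bounded* if $\|y\|\le B$ and $\|s\|\le\sigma$ at every state.

**GST estimators** evaluate the loss gradient once, at the forward sample $x_0\sim p$:
$$\hat J=\nabla\mathcal L(\phi(x_0))^\top R .\tag{3}$$
The matrix $R\in\mathbb R^{d\times r}$ may be random but does not depend on $\mathcal L$. Hooper and Shekhovtsov write it as $S(x)J^\pi_\eta$. The estimator is unbiased for linear losses iff $\mathbb ER=c$. In that case its biases on the monomials $\phi_a\phi_b$ are the entries of
$$\operatorname{Bias}^j(R)=\mathbb E\big[R^jy_0^\top+y_0(R^j)^\top\big]-C^j.\tag{4}$$
If these also vanish, $R$ is *quadratically unbiased*. The *total variance* is $\mathbb V(R)=\mathbb E\|R-c\|^2$. It equals the variance of $\hat J$ on the loss $a^\top\phi$, summed over coordinates and averaged over $a\sim\mathcal N(0,I)$.

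**Straight-through (ST) and ZGR.** ST uses $R=c$. ZGR (Shekhovtsov, 2023) uses
$$R^{\rm ZGR}=\tfrac12(c+s_0y_0)\tag{5}$$
and is quadratically unbiased. For softmax models it coincides with ReinMax (Liu et al., 2023), as Hooper and Shekhovtsov showed.

**MVE.** For symmetric $C$ with range inside that of $V$, let $\Lambda_V(C)$ be the unique symmetric solution of $\Gamma V+V\Gamma=C$ with range inside that of $V$. The MVE for total variance (Hooper and Shekhovtsov, 2026, Appendix B.3) is
$$R^*=c+\Gamma y_0,\qquad\Gamma^j=\Lambda_V(C^j).\tag{6}$$
The same Lyapunov equation gives the optimal transport gradient estimator for Gaussians (Jankowiak and Obermeyer, 2018).

Each column of $R^*$ is the gradient of a quadratic function of $\phi$. Two quadratically unbiased estimators agree in expectation on that function. Hence every quadratically unbiased $R$ satisfies $\mathbb E\langle R-R^*,R^*\rangle=0$, and its *excess variance* is
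$$\mathcal E(R):=\mathbb V(R)-\mathbb V(R^*)=\mathbb E\|R-R^*\|^2.\tag{7}$$
This quantity also controls nonlinear losses. If $\|\nabla\mathcal L\|\le G$ at all states, the estimates (3) from $R$ and $R^*$ differ by at most $G^2\mathcal E(R)$ in mean square.

**Later estimators.** He and Wu (2026) derive minimum norm estimators of higher order for families with tractable moments. They state the scalar form of (7) and compute the excess variance of ReinMax for Poisson variables. Wang and Bui (2026) reduce the variance of ReinMax by inner Monte Carlo sampling, following Paulus et al. (2021), and report an increase in bias. We know of no earlier lower bound in terms of the number of inspected states, and of no exactly quadratically unbiased approximation of the MVE that needs only samples.

**Statistical tools.** Theorem 3 applies the completeness argument of Halmos (1946). Our lower bound correlates the estimator with hidden random signs, as in Cramér–Rao arguments and the score attack (Cai et al., 2023). Theorem 4 uses leverage and leave-one-out stability in the spirit of Forster and Warmuth (2002) and Koren and Levy (2015). The additional ingredient is Lemma B.1, which bounds the Lyapunov solution however ill-conditioned the sample is.

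## 3 ESTIMATORS WITH A SAMPLE BUDGET

We compare three kinds of access to the model. Each allows internal randomness, and each includes the previous one. Let $x_1,\dots,x_N$ be further independent samples from $p$. The loss is never evaluated at them.

**Definition 1** (*Access*). An estimator with budget $N$ is

- *sample-only* if it sees the pairs $(\phi(x_i),t(x_i))$, $0\le i\le N$, where $t$ equals $s$ up to an unknown additive constant, as does the gradient of an unnormalized log-probability;
- *moment-aided* if it sees the pairs $(\phi(x_i),s(x_i))$, $0\le i\le N$, together with $\bar\phi$, $c$ and $V$;
- *adaptive* if it is given $p$, $\phi$ and $c$ in full, and reads $s$ at $x_0$ and at $N$ states that it chooses sequentially.

ZGR is moment-aided with $N=0$. The MVE is adaptive with $N=K-1$.

### 3.1 Lower Bound

**Theorem 1** (Lower bound). *Let $d\ge2$, let $m$ be even and divisible by $d$, and let $K=2m$. There is a finite family of $(1,1)$-bounded models with $K$ states and $r=1$, all sharing $p$, $\phi$ and $c$, with the following properties. Writing $\overline{\mathbb V}$ for the total variance averaged over the family,*
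$$\overline{\mathbb V}(R^{\rm ZGR})=\frac14,\qquad\overline{\mathbb V}(R^*)=\frac{d-1}{4(m-1)}.\tag{8}$$
*Let $R$ have budget $N\le m-2$ and be unbiased for linear losses on the family. Suppose that the average of $\|\operatorname{Bias}(R)\|^2$ is at most $\beta^2$ times that of ST, where $0\le\beta\le1$. Then*
$$\overline{\mathbb V}(R)\ \ge\ (1-\beta)^2\Big(1-\frac{N+1}{m}\Big)^2\frac{d-1}{4(d-1+\kappa N)},\tag{9}$$
*where $\kappa=1$ if $R$ is moment-aided and $\kappa=4\ln K$ if $R$ is adaptive.*

The proof is in Appendix A. By (8), the MVE can improve on ZGR by a factor of order $K/d$. The factor $(1-\beta)^2$ shows that the obstruction persists whenever a fixed fraction of the bias of ST is to be removed. It also follows that approximating the MVE within a constant factor is expensive when $K\gg d$.

**Corollary 1.** *Let $R$ be quadratically unbiased and satisfy $\mathbb V(R)\le\lambda\mathbb V(R^*)$ on each model of this family, where $\lambda\ge1$. Then $\kappa N\ge\frac{K-2}{8\lambda}-d$.*

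*Proof.* If $N+1>m/2$, the claim is immediate. Otherwise (8) and (9) give $\lambda\ge\frac{m-1}{4(d-1+\kappa N)}$. □

### 3.2 A Matching Estimator

Additive approximation does not require a budget that grows with $K$. We can estimate $C$ from the auxiliary samples and mix the result with ZGR:
$$R^{\rm mix}=\frac{d}{N+d}R^{\rm ZGR}+\frac{N}{N+d}R^{\rm aux},\qquad (R^{\rm aux})^j=c^j+\Lambda_V\Big(\frac1N\sum_{i=1}^Ns_i^jy_iy_i^\top\Big)y_0.\tag{10}$$
For $N=0$ the second term is absent.

Let $\mathcal E_N$ be the least worst-case excess variance of a quadratically unbiased moment-aided estimator with budget $N$. The worst case is over all $(B,\sigma)$-bounded models with given $d$ and $r$ and any finite $K$.

**Theorem 2** (Minimax excess variance). *For $d\ge2$ and $N\ge0$,*
$$\frac{d-1}{4(N+d-1)}\,\sigma^2B^2\ \le\ \mathcal E_N\ \le\ \frac{d}{4(N+d)}\,\sigma^2B^2.\tag{11}$$
*The estimator $R^{\rm mix}$ satisfies the upper bound.*

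The proof is in Appendix B.2. The two sides agree at $N=0$, so ZGR is minimax optimal there. For every $N$ they differ by at most the factor $d/(d-1)$.

## 4 THE EMPIRICAL MINIMUM VARIANCE ESTIMATOR

The moments in (10) may themselves require a sum over all states. We now dispense with them.

### 4.1 Uniform Optimality

Let $N\ge1$ and $n=N+1$, and let $\hat{\mathbb E}$ denote the average over $i=0,\dots,N$. The *empirical model* is uniform on these indices, with embedding $\phi_i=\phi(x_i)$ and score $t_i-\hat{\mathbb E}t$. Let $\tilde y_i=\phi_i-\hat{\mathbb E}\phi$, and let $\hat c,\hat V,\hat\Gamma$ be the quantities (2) and (6) for this model. The *empirical MVE* is $\hat R=\hat R_0$, where
$$\hat R_i=\frac{n}{n-1}\big(\hat c+\hat\Gamma\tilde y_i\big).\tag{12}$$
It is important that the forward sample belongs to the empirical model.

**Theorem 3** (Uniform optimality). *The empirical MVE is quadratically unbiased on every model. If a sample-only estimator $R$ with the same budget is quadratically unbiased on every model, then $\mathbb V(\hat R)\le\mathbb V(R)$ on every model.*

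The proof is in Appendix B.3. For $N=1$ we get $\hat R=\frac12(t_0-t_1)(\phi_0-\phi_1)$, whose expectation given $x_0$ is ZGR.

**Computation.** Let $g$ be the orthogonal projection of $\nabla\mathcal L(\phi_0)$ onto the range of $\hat V$, and set
$$H=\Lambda_{\hat V}\big(\tfrac12(g\tilde y_0^\top+\tilde y_0g^\top)\big),\qquad\ell_i=g^\top\tilde y_i+\tilde y_i^\top H\tilde y_i .$$
Since $\Lambda_{\hat V}$ is self-adjoint,
$$\hat J=\frac1N\sum_{i=0}^N(\ell_i-\hat{\mathbb E}\ell)\,t_i .\tag{13}$$
This is leave-one-out REINFORCE (Kool et al., 2019) applied to the surrogate losses $\ell_i$. One thin singular value decomposition gives all $\ell_i$ in $O(nd\min(n,d))$ time. Apart from drawing the samples and their scores, the cost is independent of $K$.

### 4.2 Excess Variance

**Theorem 4** (Distribution-free bound). *For $N\ge1$, on every $(B,\sigma)$-bounded model,*
$$\mathcal E(\hat R)\le\min\Big\{2,\ \frac{N+1}{N^2}\big(\sqrt{d/2}+6\big)^2\Big\}\,\sigma^2B^2 .\tag{14}$$

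The proof is in Appendix B.4. No assumption is made on the spectrum of $V$ or on the smallest probability. Together with Theorem 2, this shows that the minimax excess of sample-only estimators has order $\sigma^2B^2\min(1,d/N)$ for $d\ge2$. As $d\to\infty$ and $N/d\to\infty$, the upper bound is $2+o(1)$ times the lower bound.

## 5 ONE-HOT EMBEDDING

The large gains in (8) occur for $K\gg d$. For the one-hot embedding, Hooper and Shekhovtsov observed empirically that the advantage of the MVE grows with $K$. We show that it stays bounded when measured by the second moment $\mathbb M(R)=\mathbb E\|R\|^2=\mathbb V(R)+\|c\|^2$. This is the expression minimized in their equation (13).

**Proposition 1.** *For the one-hot embedding with $K\ge2$, any distribution and any parameterization,*
$$\mathbb M(R^{\rm ZGR})\le\Big(1-\frac1K\Big)\min\Big\{2,\ 1+2\max_xp(x)\Big\}\,\mathbb M(R^*).\tag{15}$$
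*For each $K$, the supremum of $\mathbb M(R^{\rm ZGR})/\mathbb M(R^*)$ over models with nonzero score is $2-2/K$.*

The proof is in Appendix C. The proposition makes no claim about the ratio of centered variances.

## 6 CONCLUSION

We have located the achievable trade-off between ZGR and the MVE. With known moments, the worst-case excess variance is $\frac{d}{4(N+d)}\sigma^2B^2$ up to a factor $1+O(1/d)$. Without them, the empirical MVE is exactly optimal among sample-only estimators and attains the same rate.

Two gaps remain. We do not know whether the factor 2 between Theorems 2 and 4 is necessary, or whether adaptive estimators can gain the full logarithmic factor allowed by Theorem 1. The lower bounds are worst-case statements, so particular codebooks may allow more. We have not tested the new estimators in training.

## A PROOFS: LOWER BOUND

*Proof of Theorem 1.*

**The family.** Let $v_1,\dots,v_m$ be the vectors of $m/d$ independent, uniformly random orthonormal bases of $\mathbb R^d$. For a uniform unit vector $u$ and a fixed unit vector $v$, we have $\mathbb P(u^\top v\ge\epsilon)\le e^{-d\epsilon^2/2}$ for $\epsilon\ge0$ (Ball, 1997, Lemma 2.2). There are fewer than $m^2/2$ pairs of vectors. By a union bound we can therefore fix the bases so that
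$$(v_k^\top v_l)^2\le\frac{4\ln m}{d}\qquad(k\ne l).\tag{16}$$

The states are the pairs $(k,\pm)$, with uniform probabilities and embeddings $\pm v_k$. Both states on line $k$ have score $\theta_k$. The family consists of all $\theta\in\{-1,1\}^m$ with $\sum_k\theta_k=0$. Throughout it, $\bar\phi=0$, $c=0$ and $V=I/d$. From now on $\theta$ is uniformly random, and expectations include it.

Let $D_k=v_kv_k^\top-I/d$ and $W=\sum_k\theta_kD_k$. Then $\sum_kD_k=0$, $\|D_k\|^2=1-1/d$, and $C=W/m$. Since $\mathbb E\theta_k\theta_l=-1/(m-1)$ for $k\neq l$,
$$\mathbb E\|C\|^2=\frac{1-1/d}{m-1}.\tag{17}$$
Here $R^{\rm ZGR}=s_0y_0/2$ and $R^*=\frac d2Cy_0$. Their total variances are $1/4$ and $\frac d4\|C\|^2$, which gives (8).

**Correlation with the hidden signs.** ST has $R=0$ and bias $-C$. By (4), Cauchy–Schwarz and (17),
$$2\,\mathbb E[R^\top Wy_0]=m\,\mathbb E\langle C,C+\operatorname{Bias}(R)\rangle\ge m(1-\beta)\,\mathbb E\|C\|^2\ge(1-\beta)(1-1/d).\tag{18}$$

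**What the estimator can see.** Let $\omega$ collect the sampled states and the internal randomness. It is independent of $\theta$. Let $k_0,\dots,k_L$ be the distinct lines whose scores are read, in order, where $k_0$ is the line of $x_0$. For a moment-aided estimator, $L\le N$ is determined by $\omega$. For an adaptive one we may add queries so that $L=N$.

Let $\mathcal F_t$ be generated by $\omega,\theta_{k_0},\dots,\theta_{k_t}$, and let $\mathcal F_{-1}$ be generated by $\omega$. Then $k_t$ is $\mathcal F_{t-1}$-measurable, and $R$ and $y_0$ are $\mathcal F_L$-measurable.

Given $\mathcal F_t$, the unread signs are exchangeable, with common mean
$$\mu_t=-\frac{1}{m-t-1}\sum_{i\le t}\theta_{k_i},\qquad\mu_{-1}=0.$$
Put $a_t=D_{k_t}y_0$. Using $\sum_kD_k=0$,
$$M_t:=\mathbb E[W\mid\mathcal F_t]\,y_0=\sum_{i\le t}(\theta_{k_i}-\mu_t)\,a_i .$$
With $\xi_t=\theta_{k_t}-\mu_{t-1}$ we have $\mu_t=\mu_{t-1}-\xi_t/(m-t-1)$, and so
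$$M_t-M_{t-1}=\xi_t\Big(a_t+\frac{1}{m-t-1}\sum_{i\le t}a_i\Big).$$
The bracket is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the factor $\xi_t$ has mean zero and variance at most 1. Also $\sum_t\|\sum_{i\le t}a_i\|^2\le(N+1)^2\sum_t\|a_t\|^2$. Orthogonality of the increments and the triangle inequality now give
$$\mathbb E\|M_L\|^2\le\Big(\frac{m}{m-N-1}\Big)^2\,\mathbb E\sum_{t=0}^L\|a_t\|^2.\tag{19}$$

**Information per line.** Direct expansion gives
$$\|D_ky_0\|^2=(1-2/d)(v_k^\top y_0)^2+1/d^2.$$
For $k=k_0$ this equals $(1-1/d)^2$. For an independent uniform $k$ its mean is $(1-1/d)/d$. For any $k\ne k_0$, (16) bounds it by $(1-1/d)(4\ln m+1)/d$, and $4\ln m+1\le4\ln K$. In both access models, therefore,
$$\mathbb E\sum_t\|a_t\|^2\le\Big(1-\frac1d\Big)\frac{d-1+\kappa N}{d}.\tag{20}$$

Finally, $\mathbb E[R^\top Wy_0]=\mathbb E[R^\top M_L]\le\big(\overline{\mathbb V}(R)\,\mathbb E\|M_L\|^2\big)^{1/2}$. Combining this with (18)–(20) proves (9). □

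## B PROOFS: SAMPLED ESTIMATORS

### B.1 Symmetric Least Squares

Consider finitely many pairs $(y,s)$, not necessarily centered, and let $\mathsf A$ be an average over them with positive weights. In this subsection put $V=\mathsf A[yy^\top]$ and $\Gamma^j=\Lambda_V(\mathsf A[s^jyy^\top])$. We call $\Gamma$ the *fit* and $\rho=\frac12sy-\Gamma y$ the *residual*. The Lyapunov equation is equivalent to the normal equations
$$\mathsf A\langle Qy,\rho\rangle=0\quad\text{for every tuple }Q\text{ of symmetric matrices}.\tag{21}$$
Thus the fit minimizes $\mathsf A\|\frac12sy-Qy\|^2$ over such tuples.

**Lemma B.1.** *If $\|s\|\le\sigma$ for every pair, then*

*(a) $\|\Gamma v\|\le\frac\sigma2\|v\|$ for all $v\in\mathbb R^d$;*

*(b) $\sum_j\mathsf A[(\rho^j)^\top V^\dagger\rho^j]\le\sigma^2d/4$.*

*Proof.* Fix $j$, suppress it, and write $C=\Gamma V+V\Gamma$. Then
$$\mathsf A[\rho\rho^\top]=\tfrac14\mathsf A[s^2yy^\top]-\tfrac12(\Gamma C+C\Gamma)+\Gamma V\Gamma=\tfrac14\mathsf A[s^2yy^\top]-\tfrac12(\Gamma^2V+V\Gamma^2).$$
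Summing over $j$, with $P=\sum_j(\Gamma^j)^2$, gives
$$\sum_j\mathsf A[\rho^j(\rho^j)^\top]+\tfrac12(PV+VP)\preceq\tfrac{\sigma^2}4V.\tag{22}$$
An eigenvector $v$ of $P$ with eigenvalue $\lambda>0$ lies in the range of $V$, so $v^\top Vv>0$. Testing (22) on $v$ gives $\lambda\le\sigma^2/4$, which is (a). Multiplying (22) by $V^\dagger$ and taking the trace gives (b), because $\operatorname{tr}(V^\dagger PV)=\operatorname{tr}P\ge0$. □

We also use the elementary bound
$$\|Xw\|\le\|XA^{1/2}\|\,(w^\top A^\dagger w)^{1/2},\tag{23}$$
valid for every matrix $X$, every $A\succeq0$ and every $w$ in the range of $A$.

### B.2 Proof of Theorem 2

**Lower bound.** Rescale the family of Theorem 1 by $B$ and $\sigma$, and pad the score with zeros if $r>1$. Subtract $\overline{\mathbb V}(R^*)$ from (9) with $\beta=0$. Some member of the family has at least the average excess. Let $m\to\infty$.

**Upper bound.** By linearity of $\Lambda_V$, we have $\mathbb E[R^{\rm aux}\mid x_0]=R^*$. Hence $R^{\rm aux}$ and $R^{\rm mix}$ are quadratically unbiased, and $R^{\rm aux}-R^*$ is orthogonal to $R^{\rm ZGR}-R^*$.

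Let $\rho$ be the residual for the model itself. Then $\mathbb E\rho=c/2$ and $R^{\rm ZGR}-R^*=\rho-\mathbb E\rho$. Comparing the fit with $Q=0$ gives
$$\mathcal E(R^{\rm ZGR})\le\mathbb E\|\rho\|^2\le\sigma^2B^2/4 .$$

For a state $y$, put $X=\Lambda_V(yy^\top)$. By (23),
$$2\|XV^{1/2}\|^2=y^\top Xy\le\|y\|\,\|XV^{1/2}\|\,(y^\top V^\dagger y)^{1/2}.$$
Thus $\mathbb E_{x_0}\|Xy_0\|^2=\|XV^{1/2}\|^2\le\frac14B^2y^\top V^\dagger y$. The auxiliary samples are independent and $\mathbb E[y^\top V^\dagger y]\le d$, so $\mathcal E(R^{\rm aux})\le\sigma^2B^2d/(4N)$. By orthogonality,
$$\mathcal E(R^{\rm mix})\le\frac{\sigma^2B^2}{4}\cdot\frac{d^2+Nd}{(N+d)^2}=\frac{\sigma^2B^2d}{4(N+d)}.\qquad\square$$

### B.3 Proof of Theorem 3

Let $\mathcal L$ be quadratic. The MVE of the empirical model is quadratically unbiased for that model, so
$$\hat{\mathbb E}[\nabla\mathcal L(\phi_i)^\top\hat R_i]=\frac1{n-1}\sum_i\mathcal L(\phi_i)(t_i-\hat{\mathbb E}t).\tag{24}$$
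The right side is the sample covariance, with expectation $J$. By exchangeability, the left side has expectation $\mathbb E[\nabla\mathcal L(\phi_0)^\top\hat R]$. This proves unbiasedness.

Now let $R$ be a competing estimator. Average it over its internal randomness and over permutations of the auxiliary samples. This preserves unbiasedness and does not increase the variance. For $z=(z_0,\dots,z_N)$ with $z_i=(\phi_i,t_i)$, let $R_i$ be the value of the averaged rule when $z_i$ is the forward sample. The statistic
$$U(z)=\hat{\mathbb E}[\nabla\mathcal L(\phi_i)^\top R_i]-\frac1{n-1}\sum_i\mathcal L(\phi_i)(t_i-\hat{\mathbb E}t)$$
is symmetric and has mean zero under every finitely supported distribution of pairs.

Fix $z$ and take the distribution $\sum_iq_i\delta_{z_i}$. The mean of $U$ is a homogeneous polynomial in $q$ that vanishes on the open simplex, and hence vanishes identically. Its coefficient of $q_0\cdots q_N$ is $n!\,U(z)$. So $U(z)=0$ for every $z$ and every quadratic $\mathcal L$.

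Consequently $i\mapsto\frac{n-1}nR_i$ is quadratically unbiased for the empirical model. Applying (7) to that model gives $\hat{\mathbb E}\|R_i\|^2\ge\hat{\mathbb E}\|\hat R_i\|^2$ for every sample. Taking expectations and subtracting $\|c\|^2$ finishes the proof. □

### B.4 Proof of Theorem 4

Let $\Gamma$ be the fit for the model. Let $\check\Gamma$ be the fit for the $n$ sampled pairs $(y_i,s_i)$, which are centered at the *true* means. We first bound the error of $\check\Gamma$ and then account for empirical centering.

**Lemma B.2.** *On a $(B,\sigma)$-bounded model, $\ \mathbb E\,\hat{\mathbb E}\|(\check\Gamma-\Gamma)y_i\|^2\le d\sigma^2B^2/(2n)$.*

*Proof.* Define
$$f_n=\mathbb E\min_Q\hat{\mathbb E}\|\tfrac12s_iy_i-Qy_i\|^2,\qquad f_\infty=\mathbb E\|\tfrac12sy-\Gamma y\|^2 .$$
By (21), the quantity in the lemma equals $f_\infty-f_n$. It tends to zero. Indeed, almost surely every state is eventually sampled and $\check\Gamma\to\Gamma$, while Lemma B.1(a) bounds the integrand by $\sigma^2B^2$.

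Fix a sample of size $n\ge2$, with residuals $\rho_l=\frac12s_ly_l-\check\Gamma y_l$. Let $\check\Gamma_{-i}$ be the fit without pair $i$, and set
$$\Delta_i=\check\Gamma-\check\Gamma_{-i},\qquad b_i=\sum_{l\ne i}\|\Delta_iy_l\|^2,\qquad e_i^2=b_i+\|\Delta_iy_i\|^2 .$$
The residual of $\check\Gamma_{-i}$ at pair $l$ is $\rho_l+\Delta_iy_l$. Subtracting the normal equations of the two fits, both with $Q=\Delta_i$, gives
$$b_i=\langle\Delta_iy_i,\rho_i\rangle,\qquad e_i^2=\langle\Delta_iy_i,\ \rho_i+\Delta_iy_i\rangle.\tag{25}$$

Put $A=\sum_ly_ly_l^\top$, $h_i=y_i^\top A^\dagger y_i$ and $u_i=\sum_j(\rho_i^j)^\top A^\dagger\rho_i^j$. Then $e_i^2=\sum_j\|\Delta_i^jA^{1/2}\|^2$ and $\sum_ih_i\le d$. Lemma B.1(b) gives $\sum_iu_i\le\sigma^2d/4$.

Lemma B.1(a), applied to $\check\Gamma_{-i}$, gives $\|\rho_i+\Delta_iy_i\|\le\sigma B$. By (23), $\|\Delta_iy_i\|\le e_i\sqrt{h_i}$. The second identity in (25) therefore yields
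$$e_i\le\sigma B\sqrt{h_i}.$$
Each $\Delta_i^j$ is symmetric, and each $\rho_i^j$ lies in the range of $A$. The first identity in (25), with (23) and Cauchy–Schwarz, therefore yields
$$b_i=\sum_jy_i^\top\Delta_i^j\rho_i^j\le Be_i\sqrt{u_i}.$$
Hence, for every sample,
$$\sum_ib_i\le\sigma B^2\sum_i\sqrt{h_iu_i}\le\tfrac12d\sigma^2B^2 .$$

By (21), $\sum_{l\ne i}\|\rho_l\|^2$ exceeds the least sum of squares without pair $i$ by exactly $b_i$. Summing over $i$ and taking expectations gives
$$n(n-1)(f_n-f_{n-1})=\mathbb E\sum_ib_i\le\tfrac12d\sigma^2B^2 .$$
The lemma follows from $\sum_{k>n}\frac1{k(k-1)}=\frac1n$. □

**Empirical centering.** Write $\bar y=\hat{\mathbb E}y$ and $\bar s=\hat{\mathbb E}s$, so that $\tilde y_i=y_i-\bar y$. Let $\Gamma^\circ$ be the fit for the pairs $(\tilde y_i,s_i)$. Then
$$\hat\Gamma\tilde y_i=\Gamma^\circ\tilde y_i-\tfrac12\bar s\tilde y_i,\qquad\hat c=\hat{\mathbb E}[sy]-\bar s\bar y .$$
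Put $\Delta=\Gamma^\circ-\check\Gamma$ and $T^2=\hat{\mathbb E}\|\Delta\tilde y_i\|^2$. The normal equations of the two fits, with $Q=\Delta$, read
$$T^2=\hat{\mathbb E}\langle\Delta\tilde y_i,\tfrac12s_i\tilde y_i-\check\Gamma\tilde y_i\rangle,\qquad0=\hat{\mathbb E}\langle\Delta y_i,\tfrac12s_iy_i-\check\Gamma y_i\rangle .$$
Substitute $y_i=\tilde y_i+\bar y$ in the second equation. Using $\hat{\mathbb E}\tilde y=0$ and the symmetry of each $\Delta^j$, we obtain
$$T^2=-\hat{\mathbb E}\langle\Delta\tilde y_i,s_i\bar y\rangle-\langle\Delta\bar y,\tfrac12\bar s\bar y-\check\Gamma\bar y\rangle\le T\sigma\|\bar y\|+\sigma^2\|\bar y\|^2,$$
where the last step uses Lemma B.1(a). Thus $T\le2\sigma\|\bar y\|$.

**Conclusion.** With $R_i^*=c+\Gamma y_i$, we have
$$\tfrac{n-1}n(\hat R_i-R_i^*)=(\check\Gamma-\Gamma)\tilde y_i+\Delta\tilde y_i+(\hat{\mathbb E}[sy]-c)-\bar s\bar y-\Gamma\bar y-\tfrac12\bar s\tilde y_i+\tfrac1nR_i^* .$$
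Measure each term in the norm $(\mathbb E\hat{\mathbb E}\|\cdot\|^2)^{1/2}$ and in units of $\sigma B/\sqrt n$. The seven terms are at most
$$\sqrt{d/2},\quad2,\quad1,\quad1,\quad\tfrac12,\quad\tfrac12,\quad1 .$$
The first bound is Lemma B.2, since centering cannot increase a second moment. The next five use the bound on $T$, Lemma B.1(a), $\hat{\mathbb E}\|\tilde y\|^2\le B^2$, and the variance of a sample mean. The last uses $\mathbb E\|R^*\|^2\le\mathbb E\|R^{\rm ZGR}\|^2\le\sigma^2B^2$. The triangle inequality, exchangeability and (7) give the second bound in (14).

For the first bound, Theorem 3 lets us compare with the estimator that uses only $x_0$ and $x_1$:
$$\mathcal E(\hat R)\le\tfrac14\mathbb E\|(s_0-s_1)(\phi_0-\phi_1)\|^2\le2\sigma^2B^2.\qquad\square$$

## C PROOFS: ONE-HOT EMBEDDING

*Proof of Proposition 1.* Second moments add over coordinates of $\eta$, so let $r=1$. Regard $p$ and $s$ as vectors in $\mathbb R^K$, and put $F=\mathbb Es^2$. Here $c_k=p_ks_k$ and $\|y(x)\|^2=1-2p_x+\|p\|^2$. Hence
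$$\mathbb M(R^{\rm ZGR})=\tfrac14\big(3\|c\|^2+\mathbb E[s^2\|y\|^2]\big)=\tfrac14\big((1+\|p\|^2)F+\|c\|^2\big).\tag{26}$$
By Cauchy–Schwarz, $\|c\|^2\le F\operatorname{tr}V=F(1-\|p\|^2)$. Also $\|c\|^2\le F\max_xp_x$ and $\|p\|^2\le\max_xp_x$. Therefore
$$\mathbb M(R^{\rm ZGR})\le\tfrac F4\min\{2,\ 1+2\max_xp_x\}.$$

Next take $\mathcal L(\phi)=\sum_ks_k\phi_k^2$. Its true derivative (1) is $F$, and $\nabla\mathcal L(e_x)=2s_xe_x$. The coordinates of $R^*$ sum to zero, so
$$F=2\,\mathbb E\big[s_x(e_x-\mathbf 1/K)^\top R^*\big]\le2\sqrt{(1-1/K)\,F\,\mathbb M(R^*)} .$$
Together these bounds prove (15).

**Sharpness.** Take $p_K=\epsilon^2$, take $p_l=\epsilon$ for $1<l<K$, and put the remaining mass on state 1. Let $s_x=\mathbf 1[x=K]-p_K$. As $\epsilon\to0$, (26) gives $\mathbb M(R^{\rm ZGR})\sim\epsilon^2/2$.

For a quadratic $\mathcal L$, write $g_k=\nabla\mathcal L(e_k)$, and let $w$ be the average of $e_1,\dots,e_{K-1}$. Then $\nabla\mathcal L(w)$ is the average of $g_1,\dots,g_{K-1}$. The true derivative is
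$$J=p_K\sum_{l<K}p_l\big(\mathcal L(e_K)-\mathcal L(w)+\mathcal L(w)-\mathcal L(e_l)\big).$$
Apply the exact identity $\mathcal L(a)-\mathcal L(b)=\frac12(\nabla\mathcal L(a)+\nabla\mathcal L(b))^\top(a-b)$ to both differences. This gives
$$J=p_K\Big(\tfrac12(1-p_K)\,g_K^\top(e_K-w)+\sum_{l<K}g_l^\top b_l\Big),$$
where the vectors $b_l$ do not depend on $\mathcal L$ and stay bounded as $\epsilon\to0$.

Thus the rule $R(K)=\frac12(1-p_K)(e_K-w)$, $R(l)=p_Kb_l/p_l$ is quadratically unbiased. Since $\|e_K-w\|^2=K/(K-1)$,
$$\mathbb M(R^*)\le\mathbb M(R)=\frac{K}{4(K-1)}\epsilon^2+O(\epsilon^3).$$
With (15), this shows that the ratio $\mathbb M(R^{\rm ZGR})/\mathbb M(R^*)$ tends to $2-2/K$. □
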